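# One Convex Formulation for Multi-Task Learning: Universal Implicit Regularization and Monotone Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex multi-task formulations are usually designed for one kind of common information, such as a shared mean, support or subspace. This paper shows that a single formulation can serve for all kinds. It has no regularization parameter, and it penalizes the maximal correlation between the empirical distribution of the task vectors and a standard Gaussian vector. Consider linear regression with Gaussian data in the proportional regime. For every distribution of the tasks, we prove that the generalization error of this formulation with $3n$ samples per task is asymptotically at most that of the best convex formulation with $n$ samples per task. The loss and the regularizer of the latter may be chosen with full knowledge of the distribution. We also determine the error precisely, identify the implicit regularizer, and prove that there is no double descent in the sample size. Covering all distributions takes exponentially many tasks, which is unavoidable. For a prescribed family of distributions, a variant has the same guarantee once the total number of samples is large compared with the metric entropy of the family.

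## I. Introduction

### A. Motivation

A multi-task formulation couples several learning problems through a regularizer. The regularizer normally encodes a guess about what the tasks share: a mean [2], a support [3], or a subspace [4], [5].

Alrashdi, Dhifallah and Sifaou [1] analyze the mean-regularized formulation of [2] when the tasks are isotropic perturbations of one vector. They show that combining many tasks acts on each task as an extra regularizer. They also observe numerically that it suppresses double descent. The problem motivating their work is to find formulations that uncover the information common to the tasks.

Their result suggests a general way to pose this problem. Every convex multi-task formulation acts on a single task through some convex regularizer. The most one can hope for is therefore the best convex regularizer for the task distribution. *Can one fixed convex formulation produce a regularizer nearly that good, whatever the distribution is?* We show that it can, at the price of a factor of three in the sample size.

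### B. Summary of Contributions

We introduce the *width formulation* (4) and prove the following results.

1. With $3n$ samples per task, it asymptotically matches or beats every convex formulation with $n$ samples per task, for every task distribution (Theorem 2). This is the main result.
2. Its error is predicted by a deterministic problem (Theorem 1). For tasks with independent coordinates in some basis, this problem reduces to one scalar equation (Proposition 1).
3. It is equivalent to learning each task separately with an optimal transport potential as regularizer. Its error is asymptotically nonincreasing in the sample size (Theorem 3).
4. For any family of task distributions, a convex variant attains the same error from $T$ tasks once $nT$ is large compared with the metric entropy of the family (Theorem 4 and Corollary 1).

The key step is an inequality valid in every dimension (Lemma 1). Transport the law of a noisy observation to the law of the noise, and subtract the result from the observation. This denoiser does at least as well as every convex denoiser does at three times the noise variance.

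### C. Related Work

The closest work besides [1] is by Celentano and Montanari [6]. They bound the error of convex penalized least squares from below by that of convex denoising, for permutation-invariant penalties satisfying a width condition. Our Lemma 5 follows this idea. Its proof is different, and it covers general losses, regularizers and distributions. Leong et al. [7] study optimal regularizers for a data distribution under a different criterion. Neither work gives a convex program that adapts to an unknown distribution.

Several of our ingredients are known. The unsquared loss comes from the square-root Lasso [8]. The maximal correlation functional goes back to Fernique [9] and is used in risk theory [10]. In dimension one it resembles the SLOPE penalty [11]. Transport maps are used for denoising in [12], [13], where the target is the law of the signal rather than that of the noise. The link between Caffarelli's contraction theorem and the convex order appears in [14]. Our Gaussian comparison uses the processes of [15]–[18].

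### D. Notations

We write $\gamma$ for the standard Gaussian law on $\mathbb R^k$. The letters $G$ and $Z$ denote vectors with this law. Let $\mathbb B=\{w\in\mathbb R^k:\|w\|\le R\}$ and
$$\operatorname{prox}_f(y)=\arg\min_w\ \tfrac12\|w-y\|^2+f(w).$$
The Wasserstein distances are $W_1$ and $W_2$. The *Brenier map* between two laws is the gradient of a convex function that sends the first law to the second [20]. Constants $c,C$ and terms $O(\cdot)$, $o(1)$ depend only on the constants in Assumptions 1–3, unless stated otherwise. In particular, they are uniform in $k$, $T$ and the task distribution.

## II. Learning Models

### A. Training Model

Task $t\in\{1,\dots,T\}$ has a parameter $\theta_t=(\xi_t,\sigma_t)$ and $n$ samples
$$y_{t,i}=a_{t,i}^\top\xi_t+\sigma_t\varepsilon_{t,i}.\tag{1}$$
We collect them in $y_t\in\mathbb R^n$ and $X_t\in\mathbb R^{n\times k}$.

**Assumption 1 (Tasks).** The tasks, together with their data, are i.i.d. The law $\mu$ of $\theta_t$ is an arbitrary distribution on $\Theta=\mathbb B\times[\sigma_0,\sigma_1]$, where $\sigma_0>0$.

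**Assumption 2 (Inputs and Noise).** Given $\theta$, the pairs $(a_i,\varepsilon_i)$ are i.i.d. with $a\sim\gamma$, $\mathbb E\varepsilon^2=1$, $\mathbb E[\varepsilon a]=0$ and $\mathbb E\varepsilon^4\le C_0$. There is a unit vector $\bar\xi$ with $\xi\in\mathbb R\bar\xi$ such that $(\varepsilon,a^\top\bar\xi)$ is independent of $(I-\bar\xi\bar\xi^\top)a$.

**Assumption 3 (High-dimensional Asymptotics).** We have $n\to\infty$ and $k\le C_0n$, with $R,\sigma_0,\sigma_1,C_0$ fixed.

In the *linear regression model*, $\varepsilon$ is standard Gaussian and independent of $a$. Unobserved Gaussian features, as in [1], produce noise of this kind. Assumption 2 also allows the sign labels of [1], with $\xi$ the best linear predictor.

### B. A Multi-Task Learning Algorithm

The *width* of a square-integrable random vector $w$ is
$$\mathcal W(w)=\max\ \mathbb E\langle G,w\rangle,\tag{2}$$
where the maximum is over couplings of $w$ with $G\sim\gamma$. For $W=(w_1,\dots,w_T)$, let $\mathcal W(W)$ be the width of a uniformly chosen $w_t$. By Kantorovich duality,
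$$\mathcal W(W)=\min_{h\in\mathbb R^T}\ \frac1T\sum_th_t+\mathbb E\max_t\big(\langle G,w_t\rangle-h_t\big).\tag{3}$$
Hence $\mathcal W$ is convex in $W$. The *width formulation* is
$$\min_{w_1,\dots,w_T\in\mathbb B}\ \frac1T\sum_{t=1}^T\|y_t-X_tw_t\|+\mathcal W(W).\tag{4}$$
By (3), this is an explicit stochastic convex program in $(W,h)$. Apart from the data, it uses only the norm bound $R$. We let $(\widehat w_t)$ be any measurable choice of minimizer.

### C. Performance Measure

The mean squared prediction error of $w$ on a task $\theta$ is $s_\theta(w)^2$, where
$$s_\theta(w)=\sqrt{\sigma^2+\|w-\xi\|^2}.$$
We usually omit the subscript. The *generalization error* is
$$\mathcal E_{n,T}=\frac1T\sum_t\mathbb E\,s_{\theta_t}(\widehat w_t)^2.\tag{5}$$

Our benchmark consists of all formulations
$$\min_W\ \sum_tL_t(y_t-X_tw_t)+\frac{\gamma_1}2\sum_t\|w_t\|^2+\Psi(W),\tag{6}$$
with any number of tasks. Here $\Psi$ is any closed proper convex function with values in $[0,\infty]$. Each $L_t:\mathbb R^n\to[0,\infty)$ is convex. We require only
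$$L_t(x)\le e^n(1+\|x\|^2),\qquad\gamma_1\ge e^{-n}.$$
Let $\mathcal E^{\rm cvx}_n(\mu)$ be the infimum of the generalization error over all these choices, in the linear regression model. The choices may depend on $\mu$.

## III. Universal Multi-Task Formulation

### A. Precise Asymptotic Predictions

Let $\theta\sim\mu$ and $Z\sim\gamma$ be independent. Consider the deterministic problem of minimizing
$$\mathcal A(w)=\mathbb E\,s(w)+\frac{\mathcal W(w)-\mathbb E\langle Z,w\rangle}{\sqrt n}\tag{7}$$
over measurable functions $w=w(\theta,Z)\in\mathbb B$. It has a unique minimizer $w^\star$ (Lemma 3). Define
$$\mathcal E_n^\star(\mu)=\mathbb E\,s(w^\star)^2.$$

**Theorem 1 (Precise Analysis).** *Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and let $T\ge(3/\delta)^{k+2}$. Then the width formulation satisfies*
$$|\mathcal E_{n,T}-\mathcal E_n^\star(\mu)|\le C\sqrt\delta+o(1).$$

This is a special case of Theorem 4. All proofs are in the appendix.

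The solution of (7) is built from the following denoiser. Let $\xi\sim\nu$ have a finite second moment, and put $Y=\xi+\tau Z$. Let $\mathsf G$ be the Brenier map from the law of $Y$ to $\gamma$. The *transport denoiser* and its risk are
$$w_{\nu,\tau}=Y-\tau\mathsf G(Y),\qquad\Delta_\nu(\tau)=\mathbb E\|w_{\nu,\tau}-\xi\|^2.\tag{8}$$

**Proposition 1 (Scalar Equation).** *Let $\nu$ have independent coordinates in some orthonormal basis, and let $\bar\sigma\in[\sigma_0,\sigma_1]$. Suppose that $W_2(\mu,\nu\otimes\delta_{\bar\sigma})\to0$. Then $\mathcal E_n^\star(\mu)-n\tau^2\to0$, where $\tau$ is the unique positive solution of*
$$n\tau^2=\bar\sigma^2+\Delta_\nu(\tau).\tag{9}$$

### B. Comparison with All Convex Formulations

**Theorem 2 (Universality).** *Under Assumptions 1–3, uniformly over all task distributions $\mu$,*
$$\mathcal E^\star_{3n}(\mu)\le\mathcal E_n^{\rm cvx}(\mu)+o(1).$$
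*Consequently, the width formulation with $T\ge(3/\delta)^{k+2}$ tasks satisfies*
$$\mathcal E_{3n,T}\le\mathcal E_n^{\rm cvx}(\mu)+C\sqrt\delta+o(1).$$

There is no multiplicative loss in the error. The tasks may be clustered, sparse in an unknown dictionary, supported on a manifold, or drawn from a mixture of such models with different noise levels.

The factor three comes from part (a) of the next lemma.

**Lemma 1 (Transport Denoiser).** *Write $w=w_{\nu,\tau}$ and $G=\mathsf G(Y)$.*

*(a) For every closed proper convex $f$,*
$$\Delta_\nu(\tau)\le\mathbb E\big\|\operatorname{prox}_f(\xi+\sqrt3\,\tau Z)-\xi\big\|^2.$$

*(b) We have $\mathcal W(w)=\mathbb E\langle G,w\rangle$, and $w=\operatorname{prox}_{\tau\mathcal W}(Y)$ in $L^2$. Moreover, $\mathbb E\langle Z,w-\xi\rangle=\Delta_\nu(\tau)/(2\tau)$. The function $\Delta_\nu(\tau)$ is nondecreasing, and $\Delta_\nu(\tau)/\tau^2$ is nonincreasing.*

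*(c) If $\xi\in\mathbb B$ almost surely, then $w\in\mathbb B$ almost surely.*

### C. Regularization and Double Descent Effects

For a continuous convex function $\varphi$ on $\mathbb B$, let
$$\varphi^*(z)=\max_{w\in\mathbb B}\ \langle z,w\rangle-\varphi(w).$$
Call $\varphi$ *calibrated* if $\mathbb E\varphi^*(G)=0$. Any such function becomes calibrated after adding a constant. For random $w\in\mathbb B$, we show in Appendix A that
$$\mathcal W(w)=\inf_{\varphi\text{ calibrated}}\mathbb E\varphi(w).\tag{10}$$

**Theorem 3 (Regularization Effects).** *Let Assumptions 1–3 hold.*

*(a) Let $\varphi_0$ be calibrated, with $\mathbb E\varphi_0(w^\star)\le\mathcal W(w^\star)+1$. Then the separate formulation*
$$\min_{w\in\mathbb B}\ \|y_t-X_tw\|+\varphi_0(w)$$
*has generalization error $\mathcal E_n^\star(\mu)+o(1)$.*

*(b) If $n\le n'\le C_0n$, then $\mathcal E^\star_{n'}(\mu)\le\mathcal E^\star_n(\mu)+o(1)$.*

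Thus the implicit regularizer is a nearly optimal potential for transporting the learned task vectors to Gaussian noise. Unlike the separate formulation of [1], it does not involve the hidden vector of the task being solved.

## IV. General Multi-Task Formulation

Far fewer tasks suffice when something is known about $\mu$.

### A. Definitions

Let $\mathcal F$ be a nonempty class of calibrated functions. Define
$$\Omega_{\mathcal F}(W)=\sup_{z_1,\dots,z_T}\Big\{\frac1T\sum_t\langle z_t,w_t\rangle-\sup_{\varphi\in\mathcal F}\frac1T\sum_t\varphi^*(z_t)\Big\}.\tag{11}$$
This is the closed convex envelope on $\mathbb B^T$ of $\inf_{\varphi\in\mathcal F}T^{-1}\sum_t\varphi(w_t)$. The *general formulation* is (4) with $\mathcal W$ replaced by $\Omega_{\mathcal F}$. By (3) and (10), the class of all calibrated functions gives back $\mathcal W$.

For one task, put
$$\mathcal P_\mu(\varphi)=\frac1{\sqrt n}\,\mathbb E\min_{w\in\mathbb B}\big[\|y-Xw\|+\varphi(w)\big].$$
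The approximation error and the complexity of $\mathcal F$ are
$$\mathrm{Gap}=\inf_{\varphi\in\mathcal F}\mathcal P_\mu(\varphi)-\inf_{\varphi\text{ calibrated}}\mathcal P_\mu(\varphi),\qquad D=\frac1{\sqrt n}\,\mathbb E\sup_{\varphi\in\mathcal F}\frac1T\sum_t\varphi^*(G_t),$$
where the $G_t\sim\gamma$ are independent.

### B. Asymptotic Predictions

**Theorem 4 (General Analysis).** *Let Assumptions 1–3 hold, and let $\zeta(\theta,w)$ be bounded, measurable and $1$-Lipschitz in $w$. For every $T$ and $\mathcal F$, the general formulation satisfies*
$$\Big|\frac1T\sum_t\mathbb E\zeta(\theta_t,\widehat w_t)-\mathbb E\zeta(\theta,w^\star)\Big|\le C\sqrt{\mathrm{Gap}+D}+o(1).$$
*In particular, $|\mathcal E_{n,T}-\mathcal E^\star_n(\mu)|\le C\sqrt{\mathrm{Gap}+D}+o(1)$.*

**Corollary 1 (Number of Tasks).** *Consider the linear regression model. Let $\mathcal M$ be a family of task distributions with a $\delta$-net of size $M$ in $W_1$. There is a class $\mathcal F$ such that, for all $\mu\in\mathcal M$, the general formulation satisfies*
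$$\mathcal E_{3n,T}\le\mathcal E_n^{\rm cvx}(\mu)+C\sqrt\delta+C\Big(\frac{\log M}{nT}\Big)^{1/4}+o(1).$$

Without a restriction on $\mu$, exponentially many tasks are necessary.

**Proposition 2.** *There is $c>0$ with the following property. In the linear regression model, take $k=6n$, $R=\sigma=1$, $T\le e^{ck}$ and $n$ large. Every estimator that uses $3n$ samples per task and does not depend on $\mu$ has error at least $\mathcal E_n^{\rm cvx}(\mu)+1/4$ for some $\mu$.*

## V. Examples

**Classical regularizers.** Replace $\mathbb B$ by $\mathbb R^k$ for the moment. Calibrating $\frac12(w-m)^\top Q(w-m)$ adds $\frac12\operatorname{tr}Q^{-1}$. Minimize the task average over $m$ and $Q\succ0$, and let $\bar w$ be the mean of the $w_t$.

- Scalar $Q$ gives $(kT^{-1}\sum_t\|w_t-\bar w\|^2)^{1/2}$, a square-root version of the penalty in [1], [2].
- Diagonal $Q$ gives the centered group Lasso.
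- Arbitrary $Q$ gives the centered trace norm.

The width extends this list to all convex functions.

**The model of [1].** For a Gaussian $\nu$ with covariance eigenvalues $\lambda_j$, the map $\mathsf G$ is affine, and
$$\Delta_\nu(\tau)=2\tau^2\sum_j\Big(1-\frac{\tau}{\sqrt{\lambda_j+\tau^2}}\Big).\tag{12}$$
In [1], the hidden vectors are $v_0+\varsigma v_t\in\mathbb R^p$, with $v_0,v_t$ uniform unit vectors, and $k$ coordinates are observed. Put $\alpha=p/n$ and $\kappa=k/n<\alpha$. Fix a typical $v_0$, and condition on $\sigma\ge\sigma_0$, which excludes a vanishing fraction of tasks. Proposition 1 gives the limiting regression error as the solution of
$$\mathcal E=(1+\varsigma^2)\Big(1-\frac\kappa\alpha\Big)+2\kappa\,\mathcal E\Big[1-\Big(1+\frac{\varsigma^2}{\alpha\mathcal E}\Big)^{-1/2}\Big].$$
The $\kappa$-derivative of the right side is at most $-1/\alpha$, and its ratio to $\mathcal E$ decreases in $\mathcal E$. So the error is also strictly decreasing in the number of features.

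**An unknown mean or basis.** The translates of a fixed law have metric entropy $O(k\log(3/\delta))$, so Corollary 1 needs only $T\to\infty$. The rotations of a fixed law have entropy $O(k^2\log(3/\delta))$, so $T/k\to\infty$ suffices. For sparse vectors this is a blind compressed sensing problem [19]. A convex program with $3n$ samples per task then does as well as any formulation (6) that knows the basis and has $n$ samples.

**The constant.** Let $\xi$ be uniform on the unit sphere of a $d$-dimensional subspace, and let $n=\beta d$. If $\beta<2$, then (9) and (12) bound the limiting error of (4) away from zero, uniformly in $\sigma$. Least squares on the subspace has limiting error $\sigma^2\beta/(\beta-1)$ for every $\beta>1$, and optimal ridge regression on it is no worse. Hence the factor three in Theorem 2 cannot be replaced by a number below two.

## VI. Conclusion

One convex formulation uncovers any common information that a convex regularizer could exploit, up to a factor of three in samples per task. The best constant for (4) lies in $[2,3]$, and we have not determined it. The comparison concerns Gaussian inputs and noise, and its benchmark is convex: nonconvex methods can do better [6]. The regularizers in Corollary 1 are convex, but we do not claim that they can be evaluated efficiently.

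## Appendix

### A. Gaussian and Transport Tools

**(T1) Contraction.** Let $Y$ have a finite second moment and a smooth positive density $e^{-V}$ with $\nabla^2V\preceq I$. The Brenier map from its law to $\gamma$ is a smooth diffeomorphism [23]. Its Jacobian $H$ satisfies $0\prec H\preceq I$ [21], [22]. We also use that $(G,\nabla u(G))$ is a coupling of maximal correlation whenever $u$ is convex [20].

**(T2) Convex order.** Let $\mathcal K$ be the set of $\Gamma\in L^2$ with $\mathbb E\chi(\Gamma)\le\mathbb E\chi(G)$ for all convex $\chi$. It is convex, closed and bounded. By Strassen's theorem [24], each $\Gamma\in\mathcal K$ is the conditional expectation, given the original probability space, of a standard Gaussian vector on an extension. Conversely, $\mathbb E[G\mid w]\in\mathcal K$ for any coupling. Hence
$$\mathcal W(w)=\max_{\Gamma\in\mathcal K}\mathbb E\langle\Gamma,w\rangle,$$
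and $\mathcal W$ is convex on $L^2$.

**(T3) Conditioning.** Let $Z\sim\gamma$ be independent of $\theta$, and let $J$ take at most $M$ values. On an extension there is $Z'\sim\gamma$, independent of $(\theta,J)$, with
$$\mathbb E\|Z-Z'\|^2\le2\log M.$$
Indeed, the law of $Z$ given $(\theta,J=j)$ has $\gamma$-density at most $1/\mathbb P(J=j\mid\theta)$. Apply Talagrand's inequality $W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\|\gamma)$ [25]. Using this in an optimal coupling for (2) gives, for $w\in\mathbb B$,
$$\mathcal W(w)\le\sum_j\mathbb P(J=j)\,\mathcal W(w\mid J=j)+R\sqrt{2\log M}.\tag{13}$$

**(T4) Scaling.** For a closed proper convex $S$ on a Hilbert space, let $d_\tau=\|x-\operatorname{prox}_{\tau S}(x)\|$. Monotonicity of $\partial S$ and the Cauchy–Schwarz inequality give
$$(d_\tau-d_{\tau'})(d_\tau/\tau-d_{\tau'}/\tau')\le0.$$
So $d_\tau$ is nondecreasing and $d_\tau/\tau$ is nonincreasing.

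*Proof of (10).* Fenchel's inequality gives $\mathcal W(w)\le\mathbb E\varphi(w)$ for calibrated $\varphi$. Conversely, let $\nabla u$ be the Brenier map from $\gamma$ to the law of $w$. Then $u$ is $R$-Lipschitz. Set $\varphi_\Lambda(x)=\max_{\|z\|\le\Lambda}\langle z,x\rangle-u(z)$. We have
$$\mathbb E\varphi_\Lambda(w)\le\mathcal W(w)-\mathbb Eu(G),\qquad\varphi_\Lambda^*(z)\le u(z)+2R\|z\|\mathbf 1_{\|z\|>\Lambda}.$$
Calibrate by adding $\mathbb E\varphi_\Lambda^*(G)$, and let $\Lambda\to\infty$. ∎

**Lemma 2 (Gaussian Comparison).** *Let $\mathcal S$ be compact and let $\Upsilon$ be bounded and lower semicontinuous on $\mathcal S$. Let $a_t,b_t$ be affine maps with $\|a_t\|\le M$ on $\mathcal S$. For independent standard Gaussian matrices $\mathbf G_t$ and vectors $g_t,h_t$, set*
$$P=\min_{\mathcal S}\Big[\sum_{t=1}^T\|\mathbf G_ta_t-b_t\|+\Upsilon\Big],$$
$$Q=\min_{\mathcal S}\Big[\sum_{t=1}^T\Big(\big\|\|a_t\|h_t-b_t\big\|+\langle g_t,a_t\rangle\Big)_++\Upsilon\Big].$$

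*(i) We have $\mathbb EP\ge\mathbb EQ-TM$. If $T=1$, then $\mathbb P(P\le x)\le2\,\mathbb P(Q\le x)$.*

*(ii) If $\mathcal S$ and $\Upsilon$ are convex, then $\mathbb EP\le\mathbb EQ+TM$. If also $T=1$, then $\mathbb P(P>x)\le2\,\mathbb P(Q>x)$.*

*Proof.* Write both quantities as min–max values over $\|u_t\|\le1$. With independent standard Gaussian scalars $z_t$, compare
$$\sum_t\big(u_t^\top\mathbf G_ta_t+z_t\|u_t\|\|a_t\|\big)\quad\text{and}\quad\sum_t\big(\|u_t\|\langle g_t,a_t\rangle+\|a_t\|\langle h_t,u_t\rangle\big).$$
The difference of their covariances is
$$\sum_t\big(\|u_t\|\|u_t'\|-\langle u_t,u_t'\rangle\big)\big(\|a_t\|\|a_t'\|-\langle a_t,a_t'\rangle\big).$$
It is nonnegative, and it vanishes when $a=a'$ or $u=u'$. By Gordon's theorem [15], after adding any common deterministic term, the first process has the stochastically larger min–max and the stochastically smaller max–min.

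Removing the $z_t$ terms changes either value by at most $M\sum_t|z_t|$. For $T=1$, one can instead condition on the sign of $z_1$. This proves (i). For (ii), exchange min and max in $P$ by the minimax theorem, and use $\max\min\le\min\max$ for the second process. ∎

### B. Analysis of the Transport Denoiser

We prove Lemma 1. By scaling, take $\tau=1$. The density $e^{-V}$ of $Y$ satisfies $\nabla^2V=I-\operatorname{Cov}(\xi\mid Y)\preceq I$. So (T1) applies to $H=\nabla\mathsf G(Y)$.

Both $Z$ and $G$ are standard Gaussian, so we can integrate by parts in either one. For every Lipschitz field $B$,
$$\mathbb E\langle Z,B(Y)\rangle=\mathbb E\operatorname{tr}\nabla B,\qquad\mathbb E\langle G,B(Y)\rangle=\mathbb E\operatorname{tr}(\nabla B\,H^{-1}).\tag{14}$$
The second identity requires $\mathbb E\operatorname{tr}H^{-1}<\infty$. To check this, take smooth cutoffs $\chi\uparrow1$ with bounded gradients. Then
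$$\mathbb E[\chi(G)\operatorname{tr}H^{-1}]=\mathbb E\langle\chi(G)G-\nabla\chi(G),Y\rangle$$
stays bounded, and Fatou's lemma applies.

Since $w-\xi=Z-G$, we obtain
$$\Delta_\nu(1)=2\,\mathbb E\langle Z,Z-G\rangle=2k-2\,\mathbb E\operatorname{tr}H.\tag{15}$$

*Part (a).* Let $Z'\sim\gamma$ be independent of $(\xi,Z)$, and put $Y'=Y+\sqrt2Z'$. The field $B=\mathrm{id}-\operatorname{prox}_f$ is a Lipschitz gradient of a convex function. Hence $K=\nabla B(Y')\succeq0$. Define
$$U=G+\sqrt2\,H^{1/2}Z'.$$
Apply (14) with $Z'$ fixed, and integrate by parts in $Z'$ with $Y$ fixed. This gives
$$\mathbb E\langle U,B(Y')\rangle=\mathbb E\operatorname{tr}\big[(H^{-1}+2H^{1/2})K\big]\ge3\,\mathbb E\operatorname{tr}K=\mathbb E\langle Z+\sqrt2Z',B(Y')\rangle.$$
The inequality holds because $h^{-1}+2\sqrt h\ge3$ for $h>0$. Therefore
$$\begin{aligned}\mathbb E\|\operatorname{prox}_f(Y')-\xi\|^2&=\mathbb E\|Z+\sqrt2Z'-B(Y')\|^2\\&\ge3k-2\,\mathbb E\langle U,B(Y')\rangle+\mathbb E\|B(Y')\|^2\\&\ge3k-\mathbb E\|U\|^2=2k-2\,\mathbb E\operatorname{tr}H.\end{aligned}$$
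By (15), this proves (a).

*Part (b).* As a function of $G$, the vector $w$ has symmetric Jacobian $H^{-1}-I\succeq0$. It is thus the gradient of a convex function, and $\mathcal W(w)=\mathbb E\langle G,w\rangle$. By (2), $G\in\partial\mathcal W(w)$.

For general $\tau$, this gives both $w=\operatorname{prox}_{\tau\mathcal W}(Y)$ and $w=\operatorname{prox}_{\tau S}(\xi)$, where $S=\mathcal W-\mathbb E\langle Z,\cdot\rangle$. The remaining claims follow from (15) and (T4).

*Part (c).* Fix a unit vector $u$. Let $\chi$ be smooth, Lipschitz and nondecreasing, zero on $(-\infty,R]$ and positive elsewhere. Subtract the identities (14) for $B=\chi(\langle u,w\rangle)u$:
$$\mathbb E\big[\chi(\langle u,w\rangle)\langle u,\xi-w\rangle\big]=\mathbb E\big[\chi'(\langle u,w\rangle)\,u^\top(I-H)^2H^{-1}u\big]\ge0.$$
The left integrand is negative on $\{\langle u,w\rangle>R\}$ and zero elsewhere. So this event is null. A countable dense set of directions gives $w\in\mathbb B$. ∎

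### C. Analysis of the Deterministic Formulation

**Lemma 3.** *Problem (7) has a unique minimizer $w^\star$. There is $\Gamma^\star\in\mathcal K$ such that $q(w)=s(w)+n^{-1/2}\langle\Gamma^\star-Z,w\rangle$ satisfies*
$$\mathbb Eq(w^\star)=\mathcal A(w^\star),\qquad q(w)\ge q(w^\star)+c\|w-w^\star\|^2\quad\text{for all }w\in\mathbb B,\text{ a.s.}\tag{16}$$
*Moreover, $\mathcal A(w)\ge\mathcal A(w^\star)$ for every random $w\in\mathbb B$ on any extension of the probability space.*

*Proof.* By (T2), problem (7) is a continuous convex–concave problem on two closed bounded convex subsets of $L^2$. It therefore has a saddle point $(w^\star,\Gamma^\star)$, and $w^\star$ minimizes $q$ pointwise. The bound $\nabla^2s\succeq\sigma^2s^{-3}I$ gives (16) and uniqueness. On any extension, $\mathcal W(w)\ge\mathbb E\langle\Gamma^\star,w\rangle$, so $\mathcal A(w)\ge\mathbb Eq(w)$. ∎

Write $v^\star=w^\star-\xi$ and $s^\star=s(w^\star)$. The error $\|v^\star\|$ may vary greatly between tasks. The next lemma shows that $w^\star$ is close to a transport denoiser on each class of tasks where it is nearly constant.

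**Lemma 4 (Localization).** *Let $J$ be a function of $(\theta,Z)$ with at most $n^{10}$ values. Suppose that $J$ determines numbers $\sigma_J$ and $r_J$ within $O(1/n)$ of $\sigma$ and $\|v^\star\|$. Let $\nu_j$ be the law of $\xi$ given $J=j$, and let $\tau_j^2=(\sigma_j^2+r_j^2)/n$. Then*
$$\mathbb E\big|r_J^2-\Delta_{\nu_J}(\tau_J)\big|=o(1).\tag{17}$$
*In addition,*
$$\mathbb E\big(n^{-1/2}\langle Z,v^\star\rangle-s^\star\big)_+=o(1).\tag{18}$$

*Proof.* Take $Z'$ from (T3). On $\{J=j\}$, apply the transport denoiser of $(\nu_j,\tau_j)$ to $\xi+\tau_jZ'$. This gives $w'\in\mathbb B$ and $G'\sim\gamma$, with
$$v':=w'-\xi=\tau_J(Z'-G').$$
By Lemma 1(b) and (13), $\mathcal W(w')\le\mathbb E\langle G',w'\rangle+O(\sqrt{\log n})$. By (2), $\mathcal W(w^\star)\ge\mathbb E\langle G',w^\star\rangle$. Also, $\mathbb E\|Z-Z'\|=O(\sqrt{\log n})$. Hence
$$0\le\mathcal A(w')-\mathcal A(w^\star)\le\mathbb E\Big[s(w')-s^\star-\frac{\langle v',v'-v^\star\rangle}{\sqrt n\,\tau_J}\Big]+o(1).$$
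Now $\sqrt n\,\tau_J=s^\star+O(1/n)$. Concavity of the square root gives
$$s(w')-s^\star\le\frac{\|v'\|^2-\|v^\star\|^2}{2s^\star}.$$
The right side of the previous display is therefore at most $-\mathbb E[\|v'-v^\star\|^2/(2s^\star)]+o(1)$. So $\mathbb E\|v'-v^\star\|^2=o(1)$. Since $\Delta_{\nu_J}(\tau_J)=\mathbb E[\|v'\|^2\mid J]$, we get (17).

For (18), choose $J$ so that it also determines the event $\mathcal I=\{\langle Z,v^\star\rangle>\sqrt n\,s^\star\}$. Using $k=O(n)$ and then Lemma 1(b),
$$\frac{\mathbb E[\mathbf 1_{\mathcal I}\langle Z,v^\star\rangle]}{\sqrt n}=\frac{\mathbb E[\mathbf 1_{\mathcal I}\langle Z',v'\rangle]}{\sqrt n}+o(1)=\mathbb E\Big[\mathbf 1_{\mathcal I}\frac{\|v^\star\|^2}{2s^\star}\Big]+o(1).$$
The last expectation is at most $\mathbb E[\mathbf 1_{\mathcal I}s^\star]$. ∎

### D. Sharp Analysis of the Multi-Task Formulation

*1) The auxiliary problem.* For each task, condition on $\theta$, $\varepsilon$ and $x=X\bar\xi$. Put $v=w-\xi$ and $\Pi=I-\bar\xi\bar\xi^\top$. The residual is distributed as
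$$\sigma\varepsilon-\langle\bar\xi,v\rangle x-\mathbf G\Pi v,$$
jointly in $w$, where $\mathbf G$ is an independent Gaussian matrix. Name the vector $g$ of Lemma 2 by $Z$. The corresponding term of $Q$ is the positive part of
$$\big\|\|\Pi v\|h+\sigma\varepsilon-\langle\bar\xi,v\rangle x\big\|-\langle Z,\Pi v\rangle=\sqrt n\,s(w)-\langle Z,v\rangle+\mathrm{err}(w).\tag{19}$$
The Gram matrix of $(h,\varepsilon,x)/\sqrt n$ is within $O(n^{-1/2})$ of the identity in expected norm. Hence $\mathbb E\sup_{w\in\mathbb B}|\mathrm{err}(w)|=O(1)$.

*2) Upper bound on the optimal value.* Take $\varphi_0$ as in Theorem 3(a). Apply Lemma 2(ii) with $T=1$, and evaluate the auxiliary objective at $w^\star$. By (18) and (19),
$$\mathcal P_\mu(\varphi_0)\le\mathcal A(w^\star)+o(1).\tag{20}$$
Let $\mathcal V$ be the expected optimal value of the general formulation, divided by $\sqrt n$. We have $\Omega_{\mathcal F}(W)\le T^{-1}\sum_t\varphi(w_t)$ for each $\varphi\in\mathcal F$. Therefore
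$$\mathcal V\le\inf_{\varphi\in\mathcal F}\mathcal P_\mu(\varphi)\le\mathcal A(w^\star)+\mathrm{Gap}+o(1).\tag{21}$$

*3) A perturbed lower bound.* Let $\Gamma_t=\Gamma^\star(\theta_t,Z_t)$. By (T2), there are i.i.d. triples $(\theta_t,Z_t,G_t)$ with $G_t\sim\gamma$ and $\mathbb E[G_t\mid\theta_t,Z_t]=\Gamma_t$. Set $z_t=G_t$ in (11) and take conditional expectations. Simultaneously for all $W$,
$$\Omega_{\mathcal F}(W)\ge\frac1T\sum_t\langle\Gamma_t,w_t\rangle-\Xi,\qquad\mathbb E\,\Xi=\sqrt n\,D,$$
where $\Xi$ does not depend on $W$.

For $\eta\in\mathbb R$, add $\eta\sqrt n\,T^{-1}\sum_t\zeta(\theta_t,w_t)$ to the objective. Apply Lemma 2(i), drop the positive parts, and use (19) and the last bound. The minimization then separates over the tasks:
$$\begin{aligned}\mathcal V+\frac\eta T\sum_t\mathbb E\zeta(\theta_t,\widehat w_t)&\ge\mathbb E\min_{w\in\mathbb B}\big[q(w)+\eta\zeta(\theta,w)\big]-D-o(1)\\&\ge\mathcal A(w^\star)+\eta\,\mathbb E\zeta(\theta,w^\star)-C\eta^2-D-o(1).\end{aligned}\tag{22}$$
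The second line uses (16), and the $o(1)$ term does not depend on $\eta$. Combining (21) and (22), and optimizing over $\eta$ of either sign, proves **Theorem 4**.

*4) Specializations.* Each $\varphi^*$ is $R$-Lipschitz with Gaussian mean zero. Hence
$$\sqrt n\,D\le R\,\mathbb EW_1(\gamma_T,\gamma),$$
where $\gamma_T$ is the empirical law of $G_1,\dots,G_T$. Project onto the ball of radius $\sqrt k$ and round to a $\delta\sqrt k$-net of size at most $(3/\delta)^k$. This yields
$$\mathbb EW_1(\gamma_T,\gamma)\le2+2\delta\sqrt k+\sqrt{k(3/\delta)^k/T}.$$
The full class has $\mathrm{Gap}=0$, so **Theorem 1** follows.

A singleton class has $D=0$. So (22) with $\eta=0$ gives $\mathcal P_\mu(\varphi)\ge\mathcal A(w^\star)-o(1)$ for every calibrated $\varphi$. By (20), the class $\{\varphi_0\}$ has $\mathrm{Gap}=o(1)$. This proves **Theorem 3(a)**.

In the linear regression model, couple two tasks through the same $(X,\varepsilon)$. The triangle inequality gives
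$$|\mathcal P_\mu(\varphi)-\mathcal P_{\mu'}(\varphi)|\le W_1(\mu,\mu')\quad\text{for all }\varphi.$$
Let $\mathcal F$ contain one $1/n$-minimizer of $\mathcal P_{\mu'}$ for each $\mu'$ in the net. Then $\mathrm{Gap}\le2\delta+1/n$, and Gaussian concentration gives $D\le R\sqrt{2\log M/(nT)}$. Applied with $3n$ samples, Theorems 4 and 2 give **Corollary 1**. ∎

### E. A Lower Bound for All Convex Formulations

Let $\mathcal G=\{e^{j/n}:j\in\mathbb Z,\ |j|\le3n^2\}$.

**Lemma 5.** *Suppose that a formulation (6) has error $\mathcal E$ in the linear regression model. Then there are a finite convex $f$ and functions $m:\Theta\to[0,2R]$ and $b:\Theta\to\mathcal G$ such that*
$$\mathbb E[\sigma^2+m(\theta)^2]\le\mathcal E+o(1).\tag{23}$$
*Moreover, for every $\theta$ with $m=m(\theta)<2R$, and with $\tau^2=(\sigma^2+m^2)/n$,*
$$\mathbb E_Z\big\|\operatorname{prox}_{b(\theta)\tau f}(\xi+\tau Z)-\xi\big\|^2\le m^2+o(1).\tag{24}$$

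*Proof.* *1) Reduction to one task.* Choose a task whose error is at most $\mathcal E$. Fix the data of the other tasks so that its conditional error is still at most $\mathcal E$. After minimizing (6) over the other vectors, its estimate $\widehat w$ minimizes
$$L(y-Xw)+f(w),\qquad f=\tfrac12e^{-n}\|\cdot\|^2+g.\tag{25}$$
Here $g\ge0$ is a fixed proper convex function.

Suppose that $\|\widehat w-\xi\|\le2R$ and $\|[X,\varepsilon]\|\le C\sqrt n$. The second condition has probability $1-o(1)$. The growth bound on $L$ and the optimality condition then give a subgradient of $g$ at $\widehat w$ of norm $O(e^nn^{3/2})$. On this event, replacing $g$ by its infimal convolution with $e^{2n}\|\cdot\|$ does not change $\widehat w$. We make this replacement, so $g$ is now $e^{2n}$-Lipschitz.

Let $m(\theta)$ be the least $m\le2R$ with $\mathbb P(\|\widehat w-\xi\|\le m\mid\theta)\ge1/n$. Set $m(\theta)=2R$ if there is none. Then
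$$(1-1/n)\,m(\theta)^2\le\mathbb E\big[\min(\|\widehat w-\xi\|,2R)^2\mid\theta\big],$$
which proves (23). From now on, fix $\theta$ with $m<2R$.

*2) Two Gaussian comparisons.* Let $V_0$ be a median of the optimal value of (25), conditional on $\|\widehat w-\xi\|\le m$. Write $v=w-\xi$, and define the compact convex sets
$$\mathcal S(r,V)=\{(w,x):\|v\|\le r,\ \|x\|\le\Lambda,\ L(x)+f(w)\le V\}.$$
For $\Lambda$ large enough, $\mathcal S(m,V_0)$ contains a pair with $x=\sigma\varepsilon-Xv$ with probability at least $1/(4n)$. For each $V<V_0$, the set $\mathcal S(m+1,V)$ contains no such pair with probability at least $1/(2n)$.

Apply Lemma 2 with $\mathbf G=[X,\varepsilon]$ and $a=(-v,\sigma)$. Its auxiliary value is the positive part of
$$d(\mathcal S)=\min_{(w,x)\in\mathcal S}\ \|s(w)h-x\|-\langle Z,v\rangle+\sigma z,$$
where $z$ is a standard Gaussian scalar. We obtain
$$\mathbb P\big(d(\mathcal S(m,V_0))\le0\big)\ge\frac1{8n},\qquad\mathbb P\big(d(\mathcal S(m+1,V))>0\big)\ge\frac1{4n}.$$

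For nonempty $\mathcal S$, the function $d(\mathcal S)$ is $O(1)$-Lipschitz in $(h,Z,z)$. Put $\ell=C\sqrt{\log n}$. By Gaussian concentration, and monotonicity as $V\uparrow V_0$, the following hold together with probability at least $1/2$:
$$\begin{gathered}d(\mathcal S(m,V_0))\le\ell,\qquad d(\mathcal S(m+1,V))\ge-\ell\quad\text{for all }V<V_0,\\\big|\|h\|-\sqrt n\big|\le\ell,\qquad\|Z\|\le C\sqrt n.\end{gathered}\tag{26}$$

*3) A good projection.* Work on the event (26). Let $(w,x)$ attain $d(\mathcal S(m,V_0))$. Let $\widetilde w=\xi+\widetilde v$ be the projection of $Y=\xi+\tau Z$ onto $\{f\le f(w)\}$. Both $\|\widetilde w-w\|$ and $\|Y-\widetilde w\|$ are at most $\|Y-w\|=O(1)$. We claim that
$$\|\widetilde v\|\le m+o(1).\tag{27}$$

This is clear if $\widetilde w=w$. Otherwise, put $w'=w+\vartheta(\widetilde w-w)$ with $\vartheta=n^{-1/4}$. Strict convexity gives $f(w')<f(w)$. Thus $(w',x)\in\mathcal S(m+1,V)$ for some $V<V_0$, and (26) yields
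$$\vartheta\langle Z,\widetilde v-v\rangle\le\|h\|\,|s(w')-s(w)|+2\ell.$$
By Taylor's formula,
$$|s(w')-s(w)|\le\vartheta\,\frac{|\langle v,\widetilde v-v\rangle|}{s(w)}+O(\vartheta^2).$$
The projection property gives $\langle\widetilde v,\widetilde v-v\rangle\le\tau\langle Z,\widetilde v-v\rangle$. Combining these bounds,
$$\langle\widetilde v,\widetilde v-v\rangle\le\lambda\,|\langle v,\widetilde v-v\rangle|+o(1),\qquad\lambda=\frac{\sqrt{\sigma^2+m^2}}{s(w)}\ge1.$$

For one choice of sign, this reads $\langle\widetilde v\mp\lambda v,\widetilde v-v\rangle\le o(1)$. So $\widetilde v$ is within $o(1)$ of the ball with diameter $[v,\pm\lambda v]$. Hence $\|\widetilde v\|\le\lambda\|v\|+o(1)$. Finally, $\lambda\|v\|\le m$ because $r/\sqrt{\sigma^2+r^2}$ increases in $r$. This proves (27).

*4) From projections to proximal maps.* By Lagrange duality, $\widetilde w=\operatorname{prox}_{\beta f}(Y)$ for some $\beta\in[0,\infty]$. Here $\beta=\infty$ means that $\widetilde w$ minimizes $f$. Let $\beta'\in\tau\mathcal G$ be closest to $\beta$ on the logarithmic scale.

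If $\beta<\tau e^{-3n}$, both proximal points are within $o(1)$ of $Y$, since $g$ is $e^{2n}$-Lipschitz. Otherwise, use the identity
$$\widetilde w=\operatorname{prox}_{\beta'f}\big(\widetilde w+(\beta'/\beta)(Y-\widetilde w)\big).$$
Strong convexity of $f$ gives
$$\|\operatorname{prox}_{\beta'f}(Y)-\widetilde w\|\le\frac{|1-\beta'/\beta|}{1+\beta'e^{-n}}\,\|Y-\widetilde w\|=o(1).$$
Indeed, the numerator is $O(1/n)$ when $\beta\le\tau e^{3n}$. Beyond that value, it is at most one and the denominator is at least $\tau e^{2n}$.

By the pigeonhole principle, some fixed $b\in\mathcal G$ satisfies
$$\|\operatorname{prox}_{b\tau f}(Y)-\xi\|\le m+o(1)$$
with probability at least $1/(2|\mathcal G|)$. This norm is $\tau$-Lipschitz in $Z$, and $\tau\sqrt{\log|\mathcal G|}=o(1)$. Gaussian concentration gives (24). ∎

### F. Universality and Monotonicity

*Proof of Theorem 2.* Fix a formulation (6) with $n$ samples and error $\mathcal E$. Take $f,m,b$ from Lemma 5. Let $w^\star$ solve (7) with $3n$ samples.

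Let $J$ record $b(\theta)$ and the values of $\sigma$, $\|v^\star\|$ and $m(\theta)$ rounded down to multiples of $1/n$. Denote these by $b_j,\sigma_j,r_j,m_j$. There are $O(n^5)$ classes. Lemma 4 applies with
$$3\tau_j^2=(\sigma_j^2+r_j^2)/n.$$

Consider a class with $r_j>m_j$. Its tasks have $m(\theta)<2R$, so (24) holds for each of them. For fixed $\xi$ and $Z$,
$$\operatorname{prox}_{b\tau f}(\xi+\tau Z)=\operatorname{prox}_{\tau S}(\xi),\qquad S=bf-\langle Z,\cdot\rangle.$$
By (T4), changing $\tau$ to $\tau'$ multiplies the error by at most $\max(1,\tau'/\tau)$. Take $\tau'=\sqrt3\,\tau_j$. Apply Lemma 1(a) to $\nu_j$ and the single convex function $b_j\tau'f$:
$$\Delta_{\nu_j}(\tau_j)\le m_j^2\,\frac{\sigma_j^2+r_j^2}{\sigma_j^2+m_j^2}+o(1).$$
Consequently,
$$r_j^2-\Delta_{\nu_j}(\tau_j)\ge\frac{\sigma_j^2\,(r_j^2-m_j^2)}{\sigma_j^2+m_j^2}-o(1)\ge c\,(r_j^2-m_j^2)-o(1).\tag{28}$$
By (17), $\mathbb E(r_J^2-m_J^2)_+=o(1)$. Then (23) gives $\mathcal E_{3n}^\star(\mu)\le\mathcal E+o(1)$. The error term is uniform over the formulations, so we may take the infimum. The second statement follows from Theorem 1. ∎

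*Proof of Theorem 3(b).* Let $J$ record the rounded values of $\sigma$ and of the two errors $\|v^\star\|$ for $n$ and $n'$. Call the latter $r_j$ and $r_j'$, with noise levels $\tau_j$ and $\tau_j'$. If $r_j'>r_j$, Lemma 1(b) and $n'\ge n$ give
$$\Delta_{\nu_j}(\tau_j')\le\Delta_{\nu_j}(\tau_j)\,\frac{\sigma_j^2+r_j'^2}{\sigma_j^2+r_j^2}.$$
Use (17) for both sample sizes, and rearrange as in (28). This gives $\mathbb E(r_J'^2-r_J^2)_+=o(1)$. ∎

### G. Proofs of the Propositions

*Proof of Proposition 1.* By Lemma 1(b), $(\bar\sigma^2+\Delta_\nu(\tau))/\tau^2$ is continuous and strictly decreasing. Lemma 1(a), with $f$ the indicator of $\{0\}$, bounds $\Delta_\nu$ by the second moment of $\nu$. So (9) has a unique solution, and $\tau\asymp n^{-1/2}$.

Couple $\theta\sim\mu$ optimally with $(\xi^\circ,\bar\sigma)$, where $\xi^\circ\sim\nu$. Let $v=\tau(Z-G)$ and $v^\circ=\tau(Z-G^\circ)$ be the errors of their transport denoisers, with the same $Z$. The map $\mathrm{id}-\operatorname{prox}_{\tau\mathcal W}$ is nonexpansive in $L^2$, so $\mathbb E\|v-v^\circ\|^2\to0$.

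In the given basis, the Brenier map for $\nu$ acts coordinatewise. Thus $v^\circ$ has independent coordinates with fourth moments $O(\tau^4)$, and $\operatorname{Var}\|v^\circ\|^2=O(1/n)$. For $w=\xi+v\in\mathbb B$, it follows that $\mathbb E|s(w)-\sqrt n\,\tau|\to0$. By Lemma 1(b) and strong convexity of $s$,
$$0\ge\mathcal A(w^\star)-\mathcal A(w)\ge\mathbb E\Big\langle\frac v{s(w)}-\frac v{\sqrt n\,\tau},\,w^\star-w\Big\rangle+c\,\mathbb E\|w^\star-w\|^2.$$
The first term on the right tends to zero. Hence $\mathbb E\|w^\star-w\|^2\to0$, which proves the claim. ∎

*Proof of Proposition 2.* Let $\xi$ be uniform on $M=\lceil e^{3ck}\rceil$ atoms drawn independently from the unit sphere. With probability at least $1-T^2/M$, the tasks select distinct atoms. Averaged over the atoms, the task vectors are therefore within $o(1)$ in total variation of i.i.d. uniform unit vectors.

For such vectors, the component of $\xi_t$ in $\ker X_t$ has mean square $1/2$ and is symmetric given all the data. Projecting an estimate onto $\mathbb B$ can only improve it. So every estimator has average error at least $3/2-o(1)$.

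Now use (6) with the squared loss, $\gamma_1=e^{-n}$, and the constraint that $w$ lies in the convex hull of the atoms. This hull has Gaussian width at most $\omega=\sqrt{2\log M}$. Comparing $\widehat w$ with $\xi$ gives, for $v=\widehat w-\xi$,
$$\mathbb E\|Xv\|^2\le2\sqrt n\,\omega+1.$$
Lemma 2(i), with $\Upsilon=-\sqrt n\|v\|$, gives
$$\sqrt n\,\mathbb E\|v\|\le\mathbb E\|Xv\|+\omega+O(1).$$
Since $\|v\|\le2$, we obtain $\mathcal E_n^{\rm cvx}(\mu)\le1+O(c^{1/4})+o(1)$ for every choice of atoms. Taking $c$ small completes the proof. ∎
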